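# Tight bounds for the determinant and the Popov form of shifted reduced polynomial matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neiger and Pernet compute the determinant of a row reduced $m\times m$ polynomial matrix in $\tilde O(m^{\omega-1}D)$ field operations, where $D\ge m$ bounds the degree of the determinant. We show that this bound does not extend to matrices that are reduced with respect to a shift: for the worst shift, the complexity is $m^2D$ up to logarithmic factors. More generally, consider shifted reduced matrices of degree at most $t$, with $\max(m,t)\le D\le mt$. Up to a subpolynomial factor, their determinant and their shifted Popov form both cost as much as $t$ products of an $m\times m$ matrix by an $m\times\lceil D/t\rceil$ matrix. The lower bounds hold for computation trees over infinite fields. The matching algorithm is deterministic and works over any field. Up to logarithmic factors, it improves the previous bound $\tilde O(m^\omega t)$ by a factor $(mt/D)^{\omega-2}$. Finally, over an algebraically closed field of characteristic zero, an algorithm that accepts all matrices of degree at most $t$ cannot profit from a small $D$, even on inputs of determinant $1$.

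## 1. Introduction

Many fast algorithms on univariate polynomial matrices have a cost governed by the degree $D$ of a determinant. A prominent example is due to Neiger and Pernet [NP21]. For a row reduced $m\times m$ matrix and $D\ge m$, they obtain the determinant in $\tilde O(m^{\omega-1}D)$ field operations, with logarithmic factors in $D/m$ only. The case $D=m$ yields the characteristic polynomial in $O(m^\omega)$ operations.

Their recursion produces matrices that are reduced only with respect to a *shift*, that is, a tuple of column weights. For such matrices their bounds involve the size of the shift instead of $D$, and much of their work serves to keep the shift small [NP21, Sec. 1.5 and Thm. 1.4]. Could a better algorithm remove this dependence? We show that it cannot, and we determine what the shift costs.

**Theorem 1.1.** *Let $D\ge m\ge3$. Consider the problem of computing $\det A$, given a shift $s$ and an $s$-reduced matrix $A\in\mathbb K[x]^{m\times m}$ with $\deg\det A\le D$. Over any field $\mathbb K$, it can be solved deterministically in $\tilde O(m^2D)$ operations. Over an infinite field, there is a shift for which every algorithm needs $\Omega(m^2D)$ operations.*

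For $D=m$ the problem is therefore cubic, however fast matrices can be multiplied.

**Outline.** The remainder of this section fixes the cost model, reviews earlier work, and states the general results. Section 2 collects preliminaries, and Section 3 proves the lower bounds. Section 4 gives the matching algorithm. It relies on a method for computing remainders which is developed in Section 5.

### 1.1. Framework for complexity bounds

Upper bounds count arithmetic operations and zero tests in $\mathbb K$. Degrees of input entries are known, and work on integers is not counted. Our algorithm uses constants from the prime field that depend only on the characteristic and the size parameters. The notation $\tilde O$ hides factors polylogarithmic in these parameters. We fix $2<\omega\le3$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

For lower bounds, an algorithm is a finite computation tree with arithmetic operations, constants and zero tests [BCS97]. The tree may depend on the size parameters and on the shift. We count only *nonscalar* operations: products of two nonconstant values, and divisions by a nonconstant value.

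Let $\langle n,n,b\rangle$ be the tensor of the product of an $n\times n$ matrix by an $n\times b$ matrix. Its asymptotic rank is
$$\mu(n,b)=\lim_{k\to\infty}\operatorname{rank}\big(\langle n^k,n^k,b^k\rangle\big)^{1/k}.$$
Equivalently, $\mu(n,b)=n^{\omega(\log_n b)}$ for $n\ge2$, where $\omega(\kappa)$ is the optimal exponent for multiplying $N\times N$ by $N\times N^\kappa$ matrices. We write $\omega_*=\omega(1)$. The value $\mu(n,b)\ge n^2$ does not change if the field is extended or if rank is replaced by border rank [BCS97, Ch. 15].

For $b\le m$, we call $\mathsf R\ge m^2$ *admissible* for $(m,b)$ if, for every $n\le m$, an $n\times n$ by $n\times b$ product can be computed in $(n/m)\mathsf R$ operations. By Lemma 2.1, one can take $\mathsf R=O(m^2b^{\omega-2})$, or $\mathsf R=O(m^\varepsilon\mu(m,b))$ for any fixed $\varepsilon>0$.

### 1.2. Previous work

The best general bounds use the *generic determinant bound* of [GSSV12],
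$$\sigma(A)=\max_{\pi\in S_m}\sum_i\max(0,\deg A_{i,\pi(i)}).$$
It is at most the sum of the column degrees, and at most the sum of the row degrees. If $A$ is nonsingular and $\sigma(A)\le mt$ for an integer $t\ge1$, then $\tilde O(m^\omega t)$ operations suffice for its determinant and Hermite form [LNZ17], and for any shifted Popov form [Nei16, NV17].

Sarkar and Storjohann [SS11] normalize a reduced matrix into Popov form. Neiger and Pernet extend this to $-s$-weak Popov matrices whose pivot degrees are bounded by $s$. Their cost is $\tilde O(m^\omega t)$ with $t=\lceil|s|/m\rceil$, and their inputs satisfy $\sigma(A)\le mt$. None of these bounds improves when $D$ is much smaller than $mt$.

On the lower bound side, Giorgi, Jeannerod and Villard [GJV03] use the Baur–Strassen theorem to reduce polynomial matrix multiplication to a coefficient of a determinant. A reduction to Popov normalization appears in [SS11]. Both concern square products, and neither takes $D$ as a separate parameter.

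In a different direction, Villard [Vil26] recently obtained the characteristic polynomial in $O(m^\omega)$ operations without divisions.

### 1.3. A more general result: the exact dependence on the degrees

Theorem 1.1 comes from the case $t=D$ of the next two statements.

**Theorem 1.2.** *Let $\mathbb K$ be infinite, let $m,t\ge3$ and $t\le D\le mt$, and put $b=\lceil D/t\rceil$. There is a shift $s$ with the following property. Any algorithm that computes the determinant, or the $s$-Popov form, of all $m\times m$ matrices in $s$-weak Popov form with degree at most $t$ and determinantal degree at most $D$ uses $\Omega(t\,\mu(m,b))$ nonscalar operations in the worst case.*

**Theorem 1.3.** *Let $\mathbb K$ be any field and let $A\in\mathbb K[x]^{m\times m}$ be $s$-reduced for a given shift $s$. Let $t,D$ be integers with $\sigma(A)\le mt$ and $\max(m,\deg\det A)\le D\le mt$. Put $b=\lceil D/t\rceil$, and let $\mathsf R$ be admissible for $(m,b)$. Then $\det A$, and the Popov form of $A$ for any prescribed shift, can be computed deterministically in*
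$$\tilde O(t\,\mathsf R+m^{\omega-1}D)$$
*operations. In particular $\tilde O(m^2t\,b^{\omega-2})$ operations suffice, and so do $\tilde O(m^\varepsilon\,t\,\mu(m,b))$ for any fixed $\varepsilon>0$.*

Over an infinite field, and for $\max(m,t)\le D\le mt$, both problems therefore have complexity
$$t\cdot m^{\omega(\log_m b)}\cdot(mt)^{o(1)}.$$
The hard instances satisfy the hypotheses of [NP21, Thm. 1.4]. So that theorem can be improved by a polynomial factor when $D$ is polynomially smaller than $mt$, and the formula above is the limit of any such improvement. For example, in characteristic zero $\omega(\kappa)=2$ for $\kappa\le0.465$ [OAI26]. The cost is then almost linear in $m^2t$, the size of a dense input, whenever $b\le m^{0.465}$.

The gain depends on knowing that the input is shifted reduced.

**Theorem 1.4.** *Let $\mathbb K$ be algebraically closed of characteristic zero, and let $m,t\ge3$. Any algorithm that computes the determinant of all $m\times m$ matrices of degree at most $t$ uses $\Omega(t\,m^{\omega_*})$ nonscalar operations on some matrix of determinant $1$.*

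The constants in Theorems 1.2 and 1.4 are absolute.

### 1.4. Approach, and existing tools

Theorem 1.2 follows the method of [BS83, GJV03]. The shift allows us to place a large block of high degree between two thin blocks, without raising the degree of the determinant. Third derivatives then reveal $\Omega(t)$ independent rectangular products.

In Theorem 1.4 the inputs of interest lie on a proper subvariety. The algorithm may recognize this subvariety through equations with multiplicities, which we remove by a perturbation. Lower bounds for such tests go back to work of Lickteig and coauthors, see [BKL91]. Our perturbation is a version, in higher codimension, of the one used by Bürgisser for factors of polynomials [Bür04].

The algorithm of [NP21] obtains the Popov form together with the unimodular transformation. This transformation alone costs $\Omega(t\,m^{\omega_*})$ (Remark 3.2), so we must avoid it. Our starting point is that a shifted reduced matrix whose shifted degrees range over $w$ values is block triangular, apart from $O(D/w)$ rows. We replace those rows by monomials of degree $w$, treat the diagonal blocks recursively, and then put the rows back. The replacement adds only $O(D)$ to the determinantal degree.

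### 1.5. A new tool: remainders without quotients

The recursion must reduce blocks of degree $t$ modulo matrices of small determinantal degree. Fast division, as in [NV17, Sec. 3], goes through the quotient, which is too expensive here. We use the following result instead.

**Theorem 1.5.** *Let $\mathbb K$ be any field. Let $H\in\mathbb K[x]^{n\times n}$ be in Hermite form, let $\Delta\ge\max(n,\deg\det H)$, and let $F\in\mathbb K[x]^{n\times n}$ have degree at most $t$, with $t\ge1$. Let $b\ge1$, and let $\rho\ge n(n+b)$ bound the cost of an $n\times n$ by $n\times b$ product over $\mathbb K$. Then the remainder of $F$ modulo $H$ can be computed deterministically in*
$$\tilde O\big((t+\Delta/b)\,\rho+n^{\omega-1}\Delta\big)$$
*operations.*

The proof rests on a familiar trade-off: a module of dimension $\Delta$ has at most $k$ invariant factors of degree at least $\Delta/k$. It is exploited with randomization in [EGV00, GS11]. To use it deterministically, we rely on the subspace designs of Guruswami and Kopparty [GK16], viewed as rank condensers as in [FG15].

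### 1.6. Perspectives

Unlike [NP21], we make no attempt to remove logarithmic factors. Our lower bounds are expressed through the optimal exponents, so they exceed the input size only if the relevant exponent is larger than $2$. They concern the worst shift, and the complexity for each individual shift remains open. We also leave open Theorem 1.4 in positive characteristic, and its variant for algorithms that need only be correct when the determinant has small degree.

## 2. Preliminaries

### 2.1. Rectangular products

The first item below is a standard step in Schönhage's asymptotic sum inequality [Sch81]. Border rank is taken over $\overline{\mathbb K}$.

**Lemma 2.1.**

1. *The direct sum of $e$ copies of $\langle n,n,b\rangle$ has border rank at least $e\,\mu(n,b)/2$.*
2. *For positive integers $k,k'$, one has $\mu(kn,k'b)\le k^2k'\mu(n,b)$ and $\mu(kn,b)\ge k\,\mu(n,b)$.*
3. *For $b\le m$, there are admissible values $\mathsf R=O(m^2b^{\omega-2})$ and $\mathsf R=O(m^\varepsilon\mu(m,b))$.*

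*Proof.* (1) Let $r\ge e$ be the border rank, let $q=\lceil r/e\rceil$, and let $T=\langle n,n,b\rangle$. Then $e$ copies of $T$ are a degeneration of $e$ copies of the unit tensor of size $q$. By induction, $e$ copies of $T^{\otimes k}$ have border rank at most $eq^k$. Hence $\mu(n,b)\le q\le2r/e$.

(2) The first inequality is block multiplication. For the second, a block diagonal left factor shows that $\langle(kn)^j,(kn)^j,b^j\rangle$ restricts to $k^j$ copies of $\langle n^j,n^j,b^j\rangle$. Apply (1) and take $j$th roots.

(3) Splitting into square blocks costs $O(n^2b^{\omega-2})$ if $n\ge b$, and $O(n^{\omega-1}b)$ otherwise. Both are in $O(nm\,b^{\omega-2})$.

For the second value, round $\log_m n$ and $\log_m b$ up to multiples of $\varepsilon/4$. This leaves finitely many shapes, so the product costs $O(m^\varepsilon\mu(n,b))$ uniformly in $n,b\le m$. By (2), $\mu(n,b)\le2(n/m)\mu(m,b)$. ∎

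### 2.2. Reduced and normal forms

We write $|s|$ for the sum of the entries of a tuple $s$. The $s$-degree of a row $p$ is $\max_j(\deg p_j+s_j)$. Let $A$ be square with rows of $s$-degrees $d=(d_i)$. Its leading matrix $\operatorname{lm}_s(A)$ has as entry $(i,j)$ the coefficient of $x^{d_i-s_j}$ in $A_{ij}$. The matrix $A$ is

- *$s$-reduced* if $\operatorname{lm}_s(A)$ is invertible;
- in *$s$-weak Popov form* if, in addition, $\operatorname{lm}_s(A)$ is lower triangular;
- in *$s$-Popov form* if, in addition, each diagonal entry is monic and has larger degree than the other entries of its column.

The Hermite form is the lower triangular case of the Popov form, obtained for a rapidly increasing shift. The column degrees of a Popov matrix sum to the degree of its determinant. In sums of column degrees, a zero column counts as $0$.

If $A$ is $s$-reduced, the $s$-degree of $pA$ is $\max_i(\deg p_i+d_i)$. This is the *predictable degree property* [Kai80]. The Leibniz formula gives the following criterion.

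**Lemma 2.2.** *Suppose that $\deg A_{ij}\le d_i-s_j$ for all $i,j$. Then $\deg\det A=|d|-|s|$ if and only if $A$ is $s$-reduced with $s$-row degrees $d$. In that case, the leading coefficient of $\det A$ is $\det\operatorname{lm}_s(A)$.*

We use the next result throughout.

**Lemma 2.3** ([NV17, Thm. 1.3], based on [LNZ17]). *For any shift, the Popov form of a nonsingular $M\in\mathbb K[x]^{n\times n}$ can be computed deterministically in $\tilde O(n^{\omega-1}(\sigma(M)+n))$ operations.*

### 2.3. Lattices and tuples of module elements

A *lattice* is a submodule $\Lambda\subseteq\mathbb K[x]^{1\times n}$ of finite codimension over $\mathbb K$. We store it by its Hermite basis $H$, so that $\operatorname{codim}\Lambda=\deg\det H$. The *remainder* of $F$ modulo $H$ is the unique $C$ such that the rows of $F-C$ lie in $\Lambda$ and each column of $C$ has smaller degree than that of $H$.

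Let $u$ be a column of $n$ elements of a $\mathbb K[x]$-module of finite dimension. We write $\langle u\rangle$ for the submodule they generate, and we represent $u$ by its lattice of relations
$$\operatorname{Rel}(u)=\{p: pu=0\},\qquad \operatorname{codim}\operatorname{Rel}(u)=\dim\langle u\rangle .$$
Every lattice arises in this way, from the classes of the unit vectors.

**Lemma 2.4.** *Let $\Delta\ge n$. For tuples of length $O(n)$ that generate modules of dimension at most $\Delta$, each of the following* elementary steps *costs $\tilde O(n^{\omega-1}\Delta)$ operations:*

1. *reordering or discarding members, or passing to the quotient by some of them;*
2. *appending $Cu$ to $u$, where the column degrees of $C$ sum to $\tilde O(\Delta)$;*
3. *given $(u,v)$ with $v$ in $\langle u\rangle$, finding the matrix $C$ with $v=Cu$ that is its own remainder modulo $\operatorname{Rel}(u)$. Its column degrees sum to at most $\Delta$.*

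*Proof.* Reordering is one call to Lemma 2.3. Write the Hermite basis of $\operatorname{Rel}(u,v)$ as $\left[\begin{smallmatrix}H_1&0\\H_3&H_4\end{smallmatrix}\right]$. Then $H_1$ is that of $\operatorname{Rel}(u)$, and $H_4$ is that of the relations of $v$ modulo $\langle u\rangle$. If $v$ lies in $\langle u\rangle$, then $H_4=I$ and $v=-H_3u$. Finally, $\operatorname{Rel}(u,Cu)$ has the basis $\left[\begin{smallmatrix}H_1&0\\-C&I\end{smallmatrix}\right]$, to which Lemma 2.3 applies. ∎

## 3. Lower bounds

### 3.1. Third derivatives

Let $\xi=(X,Y,Z)$ consist of three groups of variables. For a rational function $\Phi(\xi)$, let $T_\Phi$ be the tensor with entries $\partial^3\Phi/\partial X_i\,\partial Y_j\,\partial Z_k$.

**Lemma 3.1.** *Over any field, suppose that a straight-line program computes $\Phi$ with $\ell$ nonscalar operations, and does not divide by zero at the point $p$. Then $T_\Phi(p)$ has rank at most $6\ell$.*

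*Proof.* By [BS83], all the derivatives $\partial\Phi/\partial X_i$ are computed by one program with at most $3\ell$ nonscalar operations and the same divisors. Expand its intermediate results at $p$. As in [Str73], each nonscalar operation adds at most one product of two linear forms to the span of their quadratic parts. The part of such a product that is bilinear in $(Y,Z)$ has rank at most $2$. ∎

### 3.2. Shifted reduced matrices: proof of Theorem 1.2

Put $e=\lfloor t/3\rfloor$, $n=\lfloor m/3\rfloor$ and $\beta=\min(n,\lfloor D/t\rfloor)$. Let $X,Y,Z$ be polynomial matrices of degree less than $e$, of sizes $\beta\times n$, $n\times n$ and $n\times\beta$. Their coefficients are the variables $\xi$. Consider
$$A=\begin{bmatrix}x^{3e}I_\beta&-X&0\\0&I_n&-Y\\-Z&0&I_n\end{bmatrix},\tag{1}$$
with the shift $s$ equal to $0$, $2e$ and $e$ on the three blocks. We pad $A$ with an identity block, of shift $0$, to reach dimension $m$.

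The leading matrix is the identity, so $A$ is in $s$-weak Popov form. Its degree is $3e\le t$, and $\deg\det A=3e\beta\le D$. Block row operations give its $s$-Popov form,
$$P=\begin{bmatrix}x^{3e}I_\beta-XYZ&0&0\\-YZ&I_n&0\\-Z&0&I_n\end{bmatrix}.$$

Fix distinct nonzero $\alpha_1,\dots,\alpha_e\in\mathbb K$. According to the problem considered, define
$$\Phi=-\sum_k\alpha_k^{-3e(\beta-1)}\det A(\alpha_k)\qquad\text{or}\qquad\Phi=-\sum_k\operatorname{tr}P(\alpha_k).$$
In both cases $\Phi$ is a linear combination of the output coefficients, and
$$\Phi=\text{constant}+\sum_{k=1}^e\operatorname{tr}\big(X(\alpha_k)Y(\alpha_k)Z(\alpha_k)\big)+(\text{terms of degree}\ge6\text{ in }\xi).$$
Evaluation at the $\alpha_k$ is a linear bijection on polynomials of degree less than $e$. Hence $T_\Phi(0)$ is isomorphic, up to the order of its factors, to the direct sum of $e$ copies of $\langle n,n,\beta\rangle$.

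Run the algorithm on (1) with indeterminate $\xi$, and let $\ell$ be the number of nonscalar operations on the resulting path. A nonempty Zariski open set of inputs follows this path. Since $\mathbb K$ is infinite, this set is dense and the path computes $\Phi$. By Lemma 3.1, $T_\Phi(p)$ has rank at most $6\ell$ on this set. As $T_\Phi$ is polynomial in $\xi$, the tensor $T_\Phi(0)$ has border rank at most $6\ell$.

Lemma 2.1(1) now gives $\ell\ge e\,\mu(n,\beta)/12$. We have $t\le5e$, $m\le5n$ and $b\le5\beta$, so Lemma 2.1(2) completes the proof. ∎

The bound also holds for a randomized algorithm that draws from finitely many trees, since one of them must be correct on a dense set. To match the conventions of [NP21, Thm. 1.4], subtract $3e$ from $s$. The opposite of the new shift then bounds the pivot degrees, and its sum is at most $mt$.

**Remark 3.2.** Let $m\ge4$, and take $X,Y,Z$ square of size $\lfloor m/4\rfloor$ and degree less than $t$. Let $A$ have four identity blocks on its diagonal, with $-X,-Y,-Z$ just above. It is in weak Popov form for the shift $(3t,2t,t,0)$, and its Popov form is $I$. The unimodular transformation is $A^{-1}$, which contains the block $XYZ$. By the same argument, computing it takes $\Omega(t\,m^{\omega_*})$ operations over an infinite field, although $\det A=1$.

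### 3.3. Unimodular matrices: proof of Theorem 1.4

**The family.** Keep $e$, $n$ and the $\alpha_k$, and take $\beta=n$. In (1), replace the block $x^{3e}I_n$ by
$$C(c)=\begin{bmatrix}x^{3e}&-1&&\\&\ddots&\ddots&\\&&x^{3e}&-1\\c_1&\cdots&c_{n-1}&c_n\end{bmatrix},\qquad\deg c_j<3e .$$
We regard $c$ as a vector of $N=3en$ coefficients. These are exactly the coefficients of $\det C(c)=\sum_jc_jx^{3e(j-1)}$.

The polynomial $\det A=\det(C(c)-XYZ)$ has degree less than $N$, and it is affine in $c$. So the condition $\det A=1$ is an $N\times N$ linear system in $c$, whose matrix $S(\xi)$ satisfies $S(0)=I$. Its solution $c=\gamma(\xi)$ is rational, and regular at $0$. With $C_0=C(\gamma(0))$, which has determinant $1$, expansion at $\xi=0$ gives
$$\det C(\gamma(\xi))=1+\operatorname{tr}(C_0^{-1}XYZ)+(\text{terms of degree}\ge6\text{ in }\xi).$$
Define the linear form $\varphi(c)=\sum_k(\det C(c))(\alpha_k)$. Each $C_0(\alpha_k)$ is invertible, so $T_{\varphi\circ\gamma}(0)$ is isomorphic to the direct sum of $e$ copies of $\langle n,n,n\rangle$.

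**Equations from the algorithm.** Follow the algorithm on the generic point of the graph $\Gamma$ of $\gamma$, and let $\ell$ be the number of nonscalar operations on this path. A dense open subset of $\Gamma$ follows the path, and these inputs have determinant $1$.

View the values on the path as rational functions of $(c,\xi)$. Collect the tested values that vanish on $\Gamma$, together with the differences between the outputs and the coefficients of the polynomial $1$. Consider the open set on which all divisors, all other tested values, and $\det S(\xi)$ are defined and nonzero. It meets $\Gamma$. A common zero of the collected functions in this set follows the path. It therefore has determinant $1$, and so it lies on $\Gamma$. By the Nullstellensatz, this remains true over every extension of $\mathbb K$.

Let $\mathbb F$ be the algebraic closure of $\mathbb K(\xi)$. We have shown that $\gamma(\xi)\in\mathbb F^N$ is an isolated common zero of the collected functions, seen as functions of $c$. It is still an isolated zero of $N$ generic $\mathbb K$-linear combinations of them. Call these $q=(q_1,\dots,q_N)$. They are computed with $\ell$ nonscalar operations.

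**Perturbation.** The map $c\mapsto q(c,\xi)$ over $\mathbb F$ has an isolated point in a fibre, so it is dominant. In characteristic zero, its critical values then lie in a hypersurface. Choose $\eta\in\mathbb K^N$ spanning a line that is not contained in this hypersurface.

The $N$ equations $q(c,\xi)=\tau\eta$ in the $N+1$ unknowns $(c,\tau)$ have a curve of solutions through $(\gamma(\xi),0)$. Since $\gamma(\xi)$ is isolated, $\tau$ is not constant on this curve. A branch of it gives a Puiseux solution
$$\tilde c\in\mathbb F[[\tau^{1/\nu}]]^N,\qquad\tilde c|_{\tau=0}=\gamma(\xi).$$
By the choice of $\eta$, the Jacobian $J=(\partial q/\partial c)(\tilde c,\xi)$ is invertible over $\mathbb L=\mathbb F((\tau^{1/\nu}))$.

**Conclusion.** The derivations $\partial/\partial\xi_i$ extend to $\mathbb F$, and then coefficientwise to $\mathbb L$. For new variables $\zeta$, the Taylor series $\sum_a(\partial^a\tilde c)\,\zeta^a/a!$ solves $q(c,\xi+\zeta)=\tau\eta$. Starting from $\tilde c$, three steps of the iteration
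$$c\leftarrow c-J^{-1}\big(q(c,\xi+\zeta)-\tau\eta\big)$$
reproduce this series up to order three in $\zeta$. They form a straight-line program over $\mathbb L$ with input $\zeta$. It has at most $3\ell$ nonscalar operations and is defined at $\zeta=0$.

By Lemma 3.1, the tensor of mixed third derivatives of $\varphi(\tilde c)$ has rank at most $18\ell$ over $\mathbb L$. Its entries are power series in $\tau^{1/\nu}$ whose constant terms form $T_{\varphi\circ\gamma}(\xi)$. Thus every polynomial over $\mathbb K$ that vanishes on tensors of rank at most $18\ell$ vanishes at $T_{\varphi\circ\gamma}(\xi)$, and hence at $T_{\varphi\circ\gamma}(0)$. Lemma 2.1(1) gives $\ell\ge e\,n^{\omega_*}/36$. ∎

## 4. An algorithm for shifted reduced matrices

In this section we take Theorem 1.5 for granted. The recursion solves a slightly more general problem: given a lattice $\Lambda$ and a shifted reduced matrix $A$, find the lattice $\Lambda A$.

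### 4.1. Two properties of shifted reduced matrices

We say that an $s$-reduced matrix has *width* $w$ if the entries of $s$ and its $s$-row degrees all lie in a set of $w$ consecutive integers. After translating $s$, this set is $\{0,\dots,w-1\}$. The matrix then has degree less than $w$.

The first lemma uses the partial linearization of [GSSV12]. The point to check is that it preserves shifted reducedness.

**Lemma 4.1.** *Let $A$ be as in Theorem 1.3. Without field operations, one can construct a shifted reduced matrix $\bar A$ of dimension at most $3m$, degree less than $2t$ and width $O(mt)$, with $\deg\det\bar A=\deg\det A$. The row space of $A$ is the lattice of relations of $m$ specified unit vectors modulo the row space of $\bar A$.*

*Proof.* Repeatedly select an entry $(i,j)$ of largest degree, set $r_i=c_j=\max(0,\deg A_{ij})$, and delete its row and column. Then $\deg A_{ij}\le r_i+c_j$ for all $i,j$, and $|r|=|c|\le mt$.

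Put $\alpha_i=\lfloor r_i/t\rfloor$ and $\beta_j=\lfloor c_j/t\rfloor$. By assigning each monomial to one summand, write
$$A_{ij}=\sum_{a=0}^{\alpha_i}\sum_{a'=0}^{\beta_j}x^{(a+a')t}F_{ia,ja'},\qquad\deg F_{ia,ja'}<2t .$$
The columns of $\bar A$ are indexed by symbols $e_{j,a}$ for $0\le a\le\beta_j$, and $z_{i,a}$ for $1\le a\le\alpha_i$. Its rows are
$$x^te_{j,a-1}-e_{j,a}\quad(1\le a\le\beta_j),$$
$$\sum_{j,a'}F_{ia,ja'}\,e_{j,a'}-z_{i,a}+x^tz_{i,a+1}\quad(0\le a\le\alpha_i),$$
where $z_{i,0}=z_{i,\alpha_i+1}=0$. The rows with $a\ge1$ eliminate every symbol other than the $e_{j,0}$, and the remaining rows then become those of $A$. So $A$ and $\bar A$ present the same module. This proves the claims on relations and on determinantal degrees.

Let $d$ be the $s$-row degrees of $A$. Give $e_{j,a}$ the shift $s_j+at$, and $z_{i,a}$ the shift $d_i-at$. The two kinds of rows have shifted degrees at most $s_j+at$ and $d_i-at$, respectively. The sum of these bounds, minus the sum of the shifts, is $|d|-|s|=\deg\det\bar A$. By Lemma 2.2, $\bar A$ is reduced for this shift.

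Finally, sort the values of the shift, and shrink to $2t$ every larger gap between consecutive values. Since $\deg\bar A<2t$, the leading matrix does not change. The width becomes $O(mt)$. ∎

The second lemma finds an almost block triangular structure.

**Lemma 4.2.** *Let $A$ be $n\times n$ and $s$-reduced, of width $w\ge2$, and let $\delta=\deg\det A$. In $O(n^\omega)$ operations one can permute its rows and columns into the form*
$$A=\begin{bmatrix}A_{00}&A_{01}&A_{02}\\A_{10}&A_{11}&0\\A_{20}&A_{21}&A_{22}\end{bmatrix}$$
*with square, possibly empty, diagonal blocks, such that:*

1. *$A_{00}$ has size $h\le3\delta/w$;*
2. *$A_{11}$ and $A_{22}$ are reduced for the induced shifts, with the same shifted row degrees as in $A$, and have width at most $3w/4$;*
3. *$\deg\det A_{11}+\deg\det A_{22}\le\delta$.*

*Proof.* Let $d$ be the $s$-row degrees and let $L=\operatorname{lm}_s(A)$. For an integer $c$, call row $i$ *low* if $d_i<c$, and column $j$ *low* if $s_j<c$. The other rows and columns are *high*. Low rows vanish in high columns.

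Let $h(c)$ be the number of low columns minus the number of low rows. Since $L$ is invertible, $h(c)\ge0$. Moreover
$$\sum_{c=1}^{w-1}h(c)=|d|-|s|=\delta .$$
The interval $[w/4,3w/4]$ contains at least $w/3$ integers. One of them therefore has $h=h(c)\le3\delta/w$. Fix such a $c$.

The low rows of $L$ are independent and supported on the low columns. Choose low columns that form an invertible submatrix of $L$ with them. This defines $A_{11}$. Likewise, choose high rows that form an invertible submatrix of $L$ with all the high columns. This defines $A_{22}$. Both choices are rank profile computations, and item (2) follows from the choice of $c$.

There remain $h$ high rows and $h$ low columns. Their contribution to $|d|-|s|$ is nonnegative, which gives (3). ∎

### 4.2. Algorithm and correctness

We first describe two ways of multiplying a lattice $\Lambda$ by a block matrix. In both, the dimensions are $O(n)$, and $\Delta\ge n$ bounds the codimensions of $\Lambda$ and of the result. Blocks are padded when Theorem 1.5 is applied to them.

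**Unipotent factor.** If $\Lambda=\operatorname{Rel}(u,v)$, then
$$\Lambda\begin{bmatrix}I&0\\F&I\end{bmatrix}=\operatorname{Rel}(u,\,v-Fu).$$
We replace $F$ by its remainder modulo $\operatorname{Rel}(u)$, and finish with $O(1)$ elementary steps.

**Diagonal factor.** Let $\left[\begin{smallmatrix}H_1&0\\H_3&H_4\end{smallmatrix}\right]$ be the Hermite basis of $\Lambda$, and let $B$ be nonsingular of the size of $H_1$. Then $\Lambda\operatorname{diag}(B,I)$ has the basis
$$\begin{bmatrix}P&0\\C&H_4\end{bmatrix},$$
where $P$ is the Hermite form of $H_1B$ and $C$ is the remainder of $H_3B$ modulo $P$. The matrix $P$ will come from a recursive call. To find $C$, let $u$ be a tuple whose relations have basis $P$. Compute the remainder of $B$ modulo $P$, use it to append $Bu$, then append $H_3(Bu)$, and express the result in terms of $u$. This takes one remainder and $O(1)$ elementary steps.

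Now let $H$ be the Hermite basis of $\Lambda$, and split $A$ as in Lemma 4.2. Let $S_0,S_1,S_2$ be the corresponding block rows of $I_n$. Define
$$M=\begin{bmatrix}H&0&0&0\\-S_0&A_{00}&A_{01}&A_{02}\\-S_1&A_{10}&A_{11}&0\\-S_2&A_{20}&A_{21}&A_{22}\end{bmatrix},\qquad M'=\begin{bmatrix}H&0&0&0\\0&x^wI_h&0&0\\-S_1&A_{10}&A_{11}&0\\-S_2&A_{20}&A_{21}&A_{22}\end{bmatrix}.$$
Let $M_0$ be $M'$ with $(A_{11},A_{21},A_{22})$ replaced by $(I,0,I)$. Then $M'$ is obtained from $M_0$ by multiplying its last two block columns on the right by
$$\begin{bmatrix}A_{11}&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\A_{21}&I\end{bmatrix}\begin{bmatrix}I&0\\0&A_{22}\end{bmatrix}.\tag{2}$$

> **Algorithm 1.** $\mathrm{Image}(\Lambda,A,s,w)$
>
> *Input:* a lattice $\Lambda\subseteq\mathbb K[x]^{1\times n}$, and an $s$-reduced $n\times n$ matrix $A$ of width $w$.
>
> *Output:* the Hermite basis of $\Lambda A$.
>
> 1. If $w=1$, then $A$ is constant. Return $\operatorname{Rel}(A^{-1}u)$, where $\operatorname{Rel}(u)=\Lambda$.
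> 2. Translate $s$ so that all shifts and shifted row degrees lie in $\{0,\dots,w-1\}$. Split $A$ by Lemma 4.2, permuting the coordinates of $\Lambda$ like the rows of $A$.
> 3. Compute the Hermite form of $M_0$.
> 4. Multiply this lattice by the three factors of (2) in turn, with recursive calls on $A_{11}$ and $A_{22}$. This gives the row space of $M'$.
> 5. Compute its $\hat s$-Popov basis, where $\hat s=(z,\dots,z,s)$ and $z=-1-\operatorname{codim}\Lambda$. Keep the rows of $\hat s$-degree less than $w$.
> 6. Add the second block row of $M$ to these rows. Return the lattice of all $p$ such that $(0,p)$ is in their span, with the column permutation undone.

**Proposition 4.3.** *Algorithm 1 is correct, and the rows assembled at Step 6 form a basis of the row space of $M$.*

*Proof.* Step 1 is clear. Step 4 is correct by induction on $w$.

Let $\mathcal N$ be the module spanned by the three block rows common to $M$ and $M'$. We claim that Step 5 yields a basis of $\mathcal N$. For the proof, replace $H$ by a row reduced basis of $\Lambda$. This changes neither $\mathcal N$ nor the row space of $M'$, and the new basis has degree at most $\operatorname{codim}\Lambda$.

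The $\hat s$-leading matrix of $M'$ is now block lower triangular with invertible diagonal blocks, so $M'$ is $\hat s$-reduced. The rows of its second block have $\hat s$-degree at least $w$, and all its other rows have $\hat s$-degree less than $w$. By the predictable degree property, $\mathcal N$ is the module generated by the vectors of $\hat s$-degree less than $w$ in the row space of $M'$. The same property, applied to the $\hat s$-Popov basis, proves the claim.

Hence Step 6 assembles a basis of the row space of $M=\left[\begin{smallmatrix}H&0\\-I&A\end{smallmatrix}\right]$. A vector $(0,p)$ lies in this space exactly when $p=qA$ for some $q\in\Lambda$. ∎

### 4.3. Complexity analysis

*Proof of Theorem 1.3.* Apply Algorithm 1 to the matrix $\bar A$ of Lemma 4.1, starting from the lattice of codimension $0$. The width shrinks by a factor $3/4$ at each level, so the depth is $O(\log(mt))$. The dimensions of the calls at any one level sum to at most $3m$. In every call, the matrix has degree less than $2t$ and determinantal degree at most $D$.

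Consider a call with input lattice $\Lambda$. By Lemma 4.2, $hw\le3D$, and all lattices formed in the call have codimension at most $\operatorname{codim}\Lambda+4D$. This includes the lattices passed to its children. So all codimensions in the recursion are bounded by some $\Delta=O(D\log(mt))$, and we may take $\Delta\ge3m$.

Let $n$ be the dimension of the call. The column degrees of $M_0$ sum to $\operatorname{codim}\Lambda+hw$. The matrix of Step 6 consists of rows of a Popov matrix of determinantal degree at most $\Delta$, and of $h$ rows of degree less than $w$. Its generic determinant bound is therefore at most $\Delta+hw$. By Lemmas 2.3 and 2.4, the call costs $\tilde O(n^{\omega-1}\Delta)$, apart from its recursive calls and three remainders.

For the remainders, apply Theorem 1.5 with $\rho=O(n\mathsf R/m)$. If $m<n\le3m$, this value is obtained by splitting the product into nine. Since $\Delta/b=\tilde O(t)$, the call costs
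$$\tilde O\big((n/m)\,t\,\mathsf R+n^{\omega-1}D\big)$$
without its children. Summing over all calls gives $\tilde O(t\,\mathsf R+m^{\omega-1}D)$.

One elementary step now extracts the Hermite form of $A$. Lemma 2.3 converts it to any shifted Popov form. By Lemma 2.2, $\det A$ is the product of its diagonal entries times $\det\operatorname{lm}_s(A)$. These steps fit within the same bound.

The two explicit bounds follow from Lemma 2.1(3). For the first, note that $m^{\omega-1}D\le t\,m^{\omega-1}b\le t\,m^2b^{\omega-2}$. For the second, take $\omega\le\omega_*+\varepsilon$, and use $m^{\omega_*}=\mu(m,m)\le\lceil m/b\rceil\,\mu(m,b)$. ∎

*Proof of Theorem 1.1.* The lower bound is Theorem 1.2 with $t=D$.

For the upper bound, let $d$ be the $s$-row degrees of $A$. In a nonzero term of the Leibniz formula, the integers $d_i-s_{\pi(i)}$ are nonnegative and sum to $\deg\det A\le D$. So the entries with $d_i-s_j>D$ can be replaced by zero without changing the determinant. The new matrix has degree at most $D$, and it is still $s$-reduced by Lemma 2.2. Apply Theorem 1.3 with $t=D$ and $b=1$. ∎

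## 5. Remainders modulo a Hermite form

To prove Theorem 1.5, we show that multiplying a module by a polynomial of small degree allows us to halve its number of generators. Repeating this splits $F$ into pieces, such that a piece of high degree has to be applied to only a few generators.

### 5.1. Rank condensers

The next lemma is the folded Wronskian construction of [GK16], see also [FG15]. We include the proof in the form we need.

**Lemma 5.1.** *Let $1\le r\le k$ and $q=\lceil2k/r\rceil$. There are matrices $W_0,\dots,W_{q-1}$ over the prime field of $\mathbb K$, with $k$ columns and at most $2r\lceil\log_2 8k\rceil$ rows, such that every subspace $V\subseteq\overline{\mathbb K}^k$ of dimension at most $r$ satisfies*
$$\frac1q\sum_a\dim(V\cap\ker W_a)\le\frac12\dim V .$$

*Proof.* Choose $\vartheta$ of multiplicative order at least $6k\ge2rq$. In characteristic zero, take $\vartheta=2$. In characteristic $p$, take it in $\mathbb F_{p^\nu}$ with $\nu\le\lceil\log_2 8k\rceil$.

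Identify $\overline{\mathbb K}^k$ with the polynomials of degree less than $k$. Let $\widehat W_a$ be evaluation at the points $\vartheta^{2ra+i}$, for $0\le i<2r$. Form $W_a$ by replacing each row of $\widehat W_a$ with its coordinate rows over the prime field. Then $\ker W_a\subseteq\ker\widehat W_a$.

Let $p_0,\dots,p_{v-1}$ be a basis of $V$ with distinct degrees. The polynomial $\det[p_j(\vartheta^iy)]_{0\le i,j<v}$ has degree at most $vk$. It is nonzero, because its leading coefficient is a nonzero multiple of a Vandermonde determinant.

Let $z_a=\dim(V\cap\ker\widehat W_a)$. After a constant change of basis, $z_a$ columns of this matrix vanish at each point $y=\vartheta^{2ra+i}$ with $0\le i<r$. Each such point is thus a root of multiplicity at least $z_a$. All these points are distinct, so $r\sum_az_a\le vk$. ∎

### 5.2. Halving the number of generators

**Lemma 5.2.** *Let $u$ be a tuple of length $k\ge1$ that generates a module $\mathcal M$, and let $\Delta\ge\max(k,\dim\mathcal M)$. In $\tilde O(k^{\omega-1}\Delta)$ operations one can compute a nonzero polynomial $g$ of degree $\tilde O(\Delta/k)$, and a constant matrix $W$ with at most $k/2$ rows, such that $gWu$ generates $g\mathcal M$.*

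*Proof.* Let $H$ be the Hermite basis of $\operatorname{Rel}(u)$. Put
$$\ell=\lceil\log_2 8k\rceil\,(\lfloor\log_2\Delta\rfloor+1),\qquad\kappa=\lfloor k/(8\ell)\rfloor .$$
If $\kappa=0$, take $g=\det H$ and let $W$ be empty. Otherwise $k/\kappa\le16\ell$. Below, Jordan blocks refer to multiplication by $x$, after extending scalars to $\overline{\mathbb K}$.

*Choice of $g$.* Sort the diagonal entries of $H$ into a divisibility chain. For this, run $k$ rounds of odd–even transposition sort, replacing each compared pair by its gcd and lcm. This sorts the valuations at every point simultaneously, and costs $\tilde O(k\Delta)$. Let $f$ be the $(\kappa+1)$th largest member of the chain, so that $\deg f\le\Delta/\kappa$. Set $g=f^{\lceil k/\kappa\rceil}$, which has degree $\tilde O(\Delta/k)$.

Fix $\lambda\in\overline{\mathbb K}$, with valuation $v_\lambda$. Let $n_1\ge\dots\ge n_k\ge0$ be the valuations of the invariant factors of $H$. The nonzero ones are the sizes of the Jordan blocks of $\mathcal M$ at $\lambda$. The sum $n_{\kappa+1}+\dots+n_k$ is the least valuation of a minor of $H$ of order $k-\kappa$. Since $H$ is triangular, one such minor is the product of the $k-\kappa$ diagonal entries of least valuation. Therefore
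$$\kappa\,n_{2\kappa}\le n_{\kappa+1}+\dots+n_k\le k\,v_\lambda(f),$$
and so $n_{2\kappa}\le v_\lambda(g)$. Thus $g\mathcal M$ has at most $r=2\kappa$ Jordan blocks at each eigenvalue. The same holds for all its quotients.

*Choice of $W$.* Let $Q$ be a quotient of $g\mathcal M$, generated by the image $u'$ of $gu$. Take the matrices of Lemma 5.1, and put $Q_a=Q/\langle W_au'\rangle$. We claim that $\dim Q_a\le\frac12\dim Q$ for some $a$.

Work over $\overline{\mathbb K}$. In the dual module $Q^*$, define
$$V_{\lambda,j}(Q)=\ker(x-\lambda)\cap(x-\lambda)^{j-1}Q^*\qquad(j\ge1).$$
Its dimension is the number of Jordan blocks at $\lambda$ of size at least $j$. These dimensions are at most $r$, and they sum to $\dim Q$.

If $\psi\in\ker(x-\lambda)$, then $\psi(pu')=p(\lambda)\psi(u')$ for every polynomial row $p$. So the map $\psi\mapsto\psi(u')$ embeds $V_{\lambda,j}(Q)$ in $\overline{\mathbb K}^k$. The module $Q_a^*$ is a submodule of $Q^*$ whose elements vanish on $W_au'$. Under the embedding, this gives
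$$V_{\lambda,j}(Q_a)\subseteq V_{\lambda,j}(Q)\cap\ker W_a .$$
Summing dimensions over $(\lambda,j)$ and averaging over $a$ proves the claim.

Start from $Q=g\mathcal M$, and repeatedly replace $Q$ by a $Q_a$ of least dimension. After at most $\lfloor\log_2\Delta\rfloor+1$ rounds we reach $Q=0$. Stack the selected matrices to form $W$, which has at most $2r\ell\le k/2$ rows. Each round tests $O(\ell)$ candidates, and each test takes $O(1)$ elementary steps. Appending $gu$ at the start is also an elementary step, because $k\deg g=\tilde O(\Delta)$. ∎

### 5.3. Proof of Theorem 1.5

Let $u$ be the tuple of unit vectors modulo the rows of $H$, and let $\mathcal M=\langle u\rangle$. Start from $u^{(0)}=u$ and $G_0=1$. As long as $u^{(j)}$ is nonempty, apply Lemma 5.2 to it. With the resulting $g_j$ and $W^{(j)}$, set
$$u^{(j+1)}=g_jW^{(j)}u^{(j)},\qquad G_{j+1}=g_jG_j .$$
The tuple $u^{(j)}$ has length $k_j\le n/2^j$ and generates $G_j\mathcal M$. The process stops at some $J=O(\log 2n)$, with $G_J\mathcal M=0$.

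We keep all the $u^{(j)}$ in a single tuple, of length at most $2n$. We also maintain $n\times k_j$ matrices $E_j$, whose column degrees sum to at most $\Delta$, such that
$$G_ju=E_ju^{(j)}.$$
Initially $E_0=I$. To obtain $E_{j+1}$, append $g_ju^{(j)}$, then append $u^{(j+1)}$ and $G_{j+1}u=E_j(g_ju^{(j)})$. Express $G_{j+1}u$ in terms of $u^{(j+1)}$, and discard the auxiliary members. All these steps are elementary, so this preparation costs $\tilde O(n^{\omega-1}\Delta)$.

Next, divide the entries of $F$ successively by $g_0,g_1,\dots$. In $\tilde O(n^2t)$ operations this yields
$$F\equiv\sum_{j<J}G_jF_j\pmod{G_J},\qquad\deg F_j<\theta_j:=\min(t+1,\deg g_j).$$
Consequently
$$Fu=\sum_{j<J}(F_jE_j)\,u^{(j)}.\tag{3}$$

We have $k_j\theta_j=\tilde O(\Delta)$, and $F_j=0$ when $\theta_j=0$. To compute $F_jE_j$ for $\theta_j\ge1$, cut each column of $E_j$ into pieces of degree less than $\theta_j$. This gives at most $k_j+\Delta/\theta_j=\tilde O(\Delta/\theta_j)$ columns. Multiply $F_j$ by these columns, $b$ at a time. By [CK91], each such product costs $\tilde O(\theta_j\rho)$. Hence $F_jE_j$ costs
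$$\tilde O\big((\theta_j+\Delta/b)\,\rho\big)\subseteq\tilde O\big((t+\Delta/b)\,\rho\big).$$

Finally, the column degrees of $F_jE_j$ sum to at most $\Delta+k_j\theta_j=\tilde O(\Delta)$. By (3), appending $Fu$ is therefore an elementary step. Expressing it in terms of $u$ by Lemma 2.4(3) gives the remainder of $F$ modulo $H$. ∎

## References

- [BS83] W. Baur, V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
- [Bür04] P. Bürgisser. The complexity of factors of multivariate polynomials. *Found. Comput. Math.* 4, 2004.
- [BCS97] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
- [BKL91] P. Bürgisser, M. Karpinski, T. Lickteig. Some computational problems of linear algebra as hard as matrix multiplication. *Comput. Complexity* 1, 1991.
- [CK91] D. G. Cantor, E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Inform.* 28, 1991.
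- [EGV00] W. Eberly, M. Giesbrecht, G. Villard. On computing the determinant and Smith form of an integer matrix. FOCS 2000.
- [FG15] M. A. Forbes, V. Guruswami. Dimension expanders via rank condensers. APPROX/RANDOM 2015.
- [GJV03] P. Giorgi, C.-P. Jeannerod, G. Villard. On the complexity of polynomial matrix computations. ISSAC 2003.
- [GSSV12] S. Gupta, S. Sarkar, A. Storjohann, J. Valeriote. Triangular $x$-basis decompositions and derandomization of linear algebra algorithms over $K[x]$. *J. Symbolic Comput.* 47, 2012.
- [GS11] S. Gupta, A. Storjohann. Computing Hermite forms of polynomial matrices. ISSAC 2011.
- [GK16] V. Guruswami, S. Kopparty. Explicit subspace designs. *Combinatorica* 36, 2016.
- [Kai80] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.
- [LNZ17] G. Labahn, V. Neiger, W. Zhou. Fast, deterministic computation of the Hermite normal form and determinant of a polynomial matrix. *J. Complexity* 42, 2017.
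- [Nei16] V. Neiger. Fast computation of shifted Popov forms of polynomial matrices via systems of modular polynomial equations. ISSAC 2016.
- [NP21] V. Neiger, C. Pernet. Deterministic computation of the characteristic polynomial in the time of matrix multiplication. *J. Complexity* 67, 2021. arXiv:2010.04662.
- [NV17] V. Neiger, T. X. Vu. Computing canonical bases of modules of univariate relations. ISSAC 2017. arXiv:1705.10649.
- [OAI26] OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, github.com/openai/math, 2026.
- [SS11] S. Sarkar, A. Storjohann. Normalization of row reduced matrices. ISSAC 2011.
- [Sch81] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.* 10, 1981.
- [Str73] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.* 264, 1973.
- [Vil26] G. Villard. On computing the determinant over a ring. arXiv:2611.07786, 2026.
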